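# A Short Convergence Proof for Arithmetic PCA, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheon, Choe, Jung, Kim, Lee and Park proposed a division-free Krasulina iteration for principal component analysis on encrypted data. Their main theorem asserts convergence to a top eigenvector for learning rates of order $1/n$. As printed, the theorem is false: the iterates can stay orthogonal to the top eigenspace, and they can also grow exponentially.

We prove convergence under two conditions. The initial vector must have a nonzero top component, and the learning rates must eventually obey an explicit bound in terms of one iterate, which may be the initial vector. For rates of order $1/n$ both conditions are also necessary, so every true instance of the printed theorem is covered. The proof consists of one factorization and one inequality for a quadratic form. It also applies to repeated eigenvalues and to small constant learning rates.

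## 1 Introduction

Principal component analysis (PCA) describes a data set through the leading eigenvectors of its covariance matrix. The usual iterations for these vectors divide by a norm at each step. This is costly under homomorphic encryption, where the native operations are addition and multiplication.

To avoid division, Cheon et al. [3] use the iteration

$$\mathbf v_{n+1}=\mathbf v_n+\eta_n\xi_n,\qquad \xi_n=\|\mathbf v_n\|^2A\mathbf v_n-(A\mathbf v_n,\mathbf v_n)\mathbf v_n. \tag{1.1}$$

Here $\eta_n=\gamma_n/N$, where $\gamma_n>0$ is the learning rate and $N$ is the fixed number of samples. Their Theorem 1 states that $\mathbf v_n$ tends to a top eigenvector of $A$ when $\gamma_n=\Theta(1/n)$. Since the update is cubic and never shortens the vector, the main difficulty is to keep the iterates bounded.

### 1.1 Our contribution.

**The corrected statement.** The theorem of [3] cannot be proved as printed, and Section 5 gives two independent counterexamples. Theorem 1 below gives two conditions which, under the hypotheses of [3], are together necessary and sufficient for its conclusion. Thus no correct repair can cover more cases. Boundedness of the iterates is proved from these conditions. Given an upper bound on the largest eigenvalue of a covariance matrix, a random start and small enough rates satisfy them almost surely.

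**A shorter proof.** The argument in [3] uses four lemmas, including an $n^{1/5}$ growth estimate and an infinite-product bound. It then argues by contradiction about a limiting angle. Our argument has two steps.

1. The iterate $\mathbf v_n$ is a nondecreasing scalar times the output of a shifted power method.
2. A fixed positive definite quadratic form does not increase under a small step. This bounds both the scalar and the shifts.

The only outside result used is the spectral theorem. The argument does not need positive semi-definiteness, a simple top eigenvalue, or square-summable rates.

### 1.2 Prior works.

**Krasulina's method.** The closest work is [3], and we know of no other proof or correction of its theorem. In Krasulina's original method [6], the increment is homogeneous of degree one in $\mathbf v_n$, so square-summable rates suffice for boundedness; see [1, 2] for later analyses. We keep two observations from this line of work, which also appear in Lemmas 1 and 4 of [3]: the increment is orthogonal to the iterate, and the top component is monotone. Each is derived below in one line.

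**Gradient and power methods.** Gradient iterations for the Rayleigh quotient, with steps limited by the spread of the spectrum, go back to Hestenes and Karush [5]. The expansion in our Lemma 1 is the usual descent calculation for such methods. It is also known that a gradient step is, up to scale, a shifted power step; see Lu, Diakonikolas and Wang [7, Fact A.3], who credit Xu and Li. In (1.1), however, the effective step is $\eta_n\|\mathbf v_n\|^2$ and depends on the trajectory. The quadratic form in Lemma 1 is what we add to control it.

**Neural learning rules.** With the opposite sign, the cubic update is the minor component rule of Luo, Unbehauen and Cichocki [8]. Cirrincione et al. [4] discuss divergence of its stochastic version, so instability of this kind has been observed before. Invariant sets were used to bound the iterates of Oja's rule by Yi et al. [9]. Our descriptions of [4, 5, 8, 9] are from memory, and no proof below depends on them.

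## 2 Preliminaries

**Notations.** Let $A\in\mathbb R^{d\times d}$ be symmetric, with distinct eigenvalues $\lambda_1<\dots<\lambda_s$ and eigenspaces $E_{\lambda_i}$. Let $P$ be the orthogonal projection onto $E_{\lambda_s}$, and let $\mu(\mathbf v)=(A\mathbf v,\mathbf v)/\|\mathbf v\|^2$. If $s=1$, the sequence (1.1) is constant and lies in $E_{\lambda_s}$, so we assume $s\ge2$. Put

$$L=\lambda_s-\lambda_1,\qquad B=\lambda_sI-A,\qquad Q(\mathbf v)=L\|\mathbf v\|^2+(B\mathbf v,\mathbf v).$$

The eigenvalues of $B$ lie in $[0,L]$, and its kernel is $E_{\lambda_s}$. Hence $PB=0$ and

$$L\|\mathbf v\|^2\le Q(\mathbf v)\le 2L\|\mathbf v\|^2. \tag{2.1}$$

**The printed statement.** Theorem 1 of [3] assumes that $A$ is positive semi-definite, $\dim E_{\lambda_s}=1$, $\mathbf v_0\notin\bigcup_{i\ne s}E_{\lambda_i}$, and $0<\gamma_n=\Theta(1/n)$. Its conclusion is that $\mathbf v_n$ converges to a vector of $E_{\lambda_s}$. These hypotheses imply $\mathbf v_0\neq\mathbf 0$, $\eta_n\to0$ and $\sum_n\eta_n=\infty$.

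## 3 Arithmetic PCA algorithm

We first rewrite the iteration in terms of $B$, and then prove convergence.

### 3.1 Division-free Krasulina algorithm

Write $r_n=\|\mathbf v_n\|^2$ and $q_n=(B\mathbf v_n,\mathbf v_n)\ge0$. Substituting $A=\lambda_sI-B$ in (1.1) gives

$$\xi_n=q_n\mathbf v_n-r_nB\mathbf v_n. \tag{3.1}$$

Thus $(\xi_n,\mathbf v_n)=0$, and $r_n$ is nondecreasing by Pythagoras' theorem. The update also factors as

$$\mathbf v_{n+1}=(1+\eta_nq_n)(I-t_nB)\mathbf v_n,\qquad t_n=\frac{\eta_nr_n}{1+\eta_nq_n}.$$

Therefore

$$\mathbf v_n=c_n\prod_{k<n}(I-t_kB)\,\mathbf v_0\qquad\text{and}\qquad P\mathbf v_n=c_nP\mathbf v_0, \tag{3.2}$$

where $c_n=\prod_{k<n}(1+\eta_kq_k)\ge1$ is nondecreasing.

### 3.2 Convergence proof

**Theorem 1.** *Let $A$ be real symmetric, $\mathbf v_0\ne\mathbf 0$, and $\eta_n>0$ with $\sum_n\eta_n=\infty$. Suppose that*

*(i) $P\mathbf v_0\neq\mathbf 0$, and*

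*(ii) there is an index $m\ge0$ such that $2L\|\mathbf v_m\|^2\eta_n\le1$ for all $n\ge m$.*

*Then $\mathbf v_n\to cP\mathbf v_0\in E_{\lambda_s}$ for some $c\ge1$.*

*Conversely, suppose that $\eta_n\to0$, as it does when $\gamma_n=\Theta(1/n)$. If $\mathbf v_n$ converges to a vector of $E_{\lambda_s}$, then (i) and (ii) hold.*

**Corollary 1.** *Let $\gamma_n=\Theta(1/n)$ and $P\mathbf v_0\ne\mathbf 0$, and choose $C$ with $\eta_n\le C/n$ for all $n\geq1$. Then either $\mathbf v_n$ converges to a nonzero vector of $E_{\lambda_s}$ and $\mu(\mathbf v_n)\to\lambda_s$, or $\|\mathbf v_n\|^2>n/(2LC)$ for all $n\ge1$.*

*Proof.* If $\|\mathbf v_m\|^2\le m/(2LC)$ for some $m\ge1$, then (ii) holds. Apply Theorem 1 and the continuity of $\mu$ away from $\mathbf 0$. □

The theorem needs one lemma.

**Lemma 1.** *If $\mathbf v_n\ne\mathbf 0$ and $\eta_nQ(\mathbf v_n)\le1$, then $Q(\mathbf v_{n+1})\le Q(\mathbf v_n)$.*

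*Proof.* We omit the index $n$. Since $\xi\perp\mathbf v$, taking the inner product of (3.1) with $\xi$ gives $(B\mathbf v,\xi)=-\|\xi\|^2/r$. By (2.1), we have $Q(\xi)\le2L\|\xi\|^2$ and $\eta Lr\le1$. Hence

$$Q(\mathbf v+\eta\xi)-Q(\mathbf v)=2\eta(B\mathbf v,\xi)+\eta^2Q(\xi)\le\frac{2\eta\|\xi\|^2}{r}\,(\eta Lr-1)\le0.\qquad\square$$

*Proof of Theorem 1.* Assume (i) and (ii). Since $P\mathbf v_m=c_mP\mathbf v_0$ with $c_m\geq 1$, we may restart at $\mathbf v_m$ and take $m=0$. Then $\eta_nQ(\mathbf v_0)\le1$ for all $n$, so Lemma 1 gives $Q(\mathbf v_n)\le Q(\mathbf v_0)$ by induction. In particular, $Lr_n\le 2Lr_0$ and $\eta_n(Lr_n+q_n)\le1$. It follows that

$$r_0\le r_n\le2r_0,\qquad \tfrac12r_0\eta_n\le t_n\le 1/L. \tag{3.3}$$

We now take limits in (3.2). The nondecreasing scalars $c_n$ satisfy $c_n\|P\mathbf v_0\|\le\|\mathbf v_n\|\le\sqrt{2r_0}$, so they converge to some $c\ge1$. The matrix $\prod_{k<n}(I-t_kB)$ is the identity on $E_{\lambda_s}$. On an eigenspace of $B$ with eigenvalue $\beta\in(0,L]$, it multiplies by

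$$0\le\prod_{k<n}(1-t_k\beta)\le\exp\Big(-\tfrac12\beta r_0\sum_{k<n}\eta_k\Big)\longrightarrow0. \tag{3.4}$$

So this matrix tends to $P$, and $\mathbf v_n\to cP\mathbf v_0$.

For the converse, let $\mathbf v_n\to\mathbf u\in E_{\lambda_s}$. Then $\|\mathbf u\|\ge\|\mathbf v_0\|>0$ and $c_nP\mathbf v_0=P\mathbf v_n\to\mathbf u$, which gives (i). The iterates are bounded and $\eta_n\to0$, so (ii) holds for all large $m$. □

## 4 Parameter selection

Suppose that $A$ is positive semi-definite and that a bound $\Lambda\ge\lambda_s$ is known, for example $\Lambda=\operatorname{tr}A$. Draw $\mathbf v_0$ from a distribution with a density, so that (i) holds almost surely. Choose any positive rates with

$$\eta_n\le\frac1{2\Lambda\|\mathbf v_0\|^2},\qquad\sum_n\eta_n=\infty.$$

Constant rates are allowed. Since $L\le\Lambda$, condition (ii) holds with $m=0$. By (3.3), every iterate then has norm between $\|\mathbf v_0\|$ and $\sqrt2\,\|\mathbf v_0\|$.

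The proof also gives a rate for these parameters. Let $\theta_n$ be the angle between $\mathbf v_n$ and $E_{\lambda_s}$. The scalar $c_n$ cancels in $\tan\theta_n=\|\mathbf v_n-P\mathbf v_n\|/\|P\mathbf v_n\|$, so (3.2) and (3.4) yield

$$\tan\theta_n\le\tan\theta_0\cdot\exp\Big(-\tfrac12(\lambda_s-\lambda_{s-1})\|\mathbf v_0\|^2\sum_{k<n}\eta_k\Big).$$

Like the theorem of [3], these statements concern one eigenvector in exact arithmetic. They do not account for encryption noise.

## 5 Counterexamples

This section shows that the printed hypotheses imply neither (i) nor (ii). It is not used in the convergence proof.

### 5.1 The initial direction

Take $A=\operatorname{diag}(2,1,0)$ and $\mathbf v_0=(0,1,1)^t$. This vector lies in no eigenspace, so the printed hypotheses hold for any positive $\gamma_n=\Theta(1/n)$. But $P\mathbf v_n=\mathbf 0$ by (3.2), and $\|\mathbf v_n\|\ge\sqrt2$. Every iterate is therefore at distance at least $\sqrt2$ from $E_{\lambda_s}$.

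Condition (i) was probably intended in [3], whose Section 2.2 lists its analogue for Krasulina's original method. The next obstruction remains even when (i) is assumed.

### 5.2 The size of the steps

**Proposition 1.** *Let $\mathbf u\in E_{\lambda_s}$ and $\mathbf w\in E_{\lambda_1}$ be unit vectors, and put $a_n=(\mathbf v_n,\mathbf u)$ and $b_n=(\mathbf v_n,\mathbf w)$. Suppose that*

$$4^n\eta_nL\min(a_0^2,b_0^2)\ge3\quad\text{for all }n\ge0. \tag{5.1}$$

*Then $|a_n|\ge2^n|a_0|$ and $|b_n|\ge2^n|b_0|$ for all $n$. Moreover, the normalized vectors $\mathbf v_n/\|\mathbf v_n\|$ do not converge.*

*Proof.* By (3.1),

$$a_{n+1}=(1+\eta_nq_n)\,a_n,\qquad b_{n+1}=\big(1-\eta_n(Lr_n-q_n)\big)\,b_n.$$

Expanding in an orthonormal eigenbasis containing $\mathbf u$ and $\mathbf w$ gives $q_n\ge Lb_n^2$ and $Lr_n-q_n\ge La_n^2$. If the claimed bounds hold at $n$, then (5.1) makes the first multiplier at least $4$ and the second at most $-2$. The bounds follow by induction.

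Since $\xi_n\perp\mathbf v_n$, the inner product of consecutive normalized iterates is $\|\mathbf v_n\|/\|\mathbf v_{n+1}\|$. If the normalized iterates converged, this ratio would tend to $1$. That contradicts $\|\mathbf v_n\|\ge2^n|a_0|>0$. □

For positive $\gamma_n=\Theta(1/n)$, we have $\inf_n4^n\eta_n>0$. So for every non-scalar $A$ and every such schedule, (5.1) holds for all sufficiently large multiples of any initial vector with $a_0b_0\ne0$.

A unit initial vector can fail as well. Take

$$d=N=2,\qquad A=\operatorname{diag}(12,0),\qquad\gamma_n=\frac1{n+1},\qquad\mathbf v_0=\frac{(1,1)^t}{\sqrt2}.$$

The printed hypotheses and (i) all hold. The left side of (5.1) is $3\cdot4^n/(n+1)\ge3$, so the iteration diverges. Its next two terms are $(4,-2)^t/\sqrt2$ and $(28,46)^t/\sqrt2$. Here $2L\|\mathbf v_0\|^2\eta_n\le12$ for all $n$, so the bound $1$ in (ii) cannot be raised to $12$.

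This example also refutes Lemma 2 of [3], which claims that $\|\mathbf v_n\|<cn^{1/5}$ for large $n$. The induction step there is valid only beyond a threshold that depends on $c$, and no base case beyond that threshold is established.
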